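# How Many Partitions Does a Partition Scan Need? The Exact Detection Boundary in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition scan statistics of Pehlivanian and Neill maximize a log-likelihood ratio over all divisions of $n$ data elements into $t$ subsets. We ask how $t$ should be chosen when the purpose is to detect a signal, and answer this question for both the risk partitioning and the multiple cluster detection statistic with Gaussian scores. When baselines have bounded ratios, the signal energy needed to guarantee detection has order $\sqrt n+nt^{-3}\log t$ for every $2\le t\le n$. As $t\to\infty$ it is asymptotic to
$$\inf_{s>0}\,(a+bs)\coth s,$$
where $a$ and $b$ are explicit multiples of $nt^{-3}\log t$ and $\sqrt n$. The scan is therefore minimax rate-optimal exactly when $t\gtrsim n^{1/6}(\log n)^{1/3}$.

We also find the sharp boundary for any fixed number of true clusters. Even for one true cluster, the correctly specified scan needs energy of order $n$, while a scan with $n^{1/6}$ partitions needs only order $\sqrt n$. These results are governed by the power law for null score increments that Pehlivanian and Neill observed empirically, which we prove in the Gaussian case.

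**Keywords:** partition scan, detection power, minimax testing, quantization

## 1 Introduction

A scan statistic tests for unusual risk by searching over a family of alternative hypotheses and reporting the largest log-likelihood ratio. The family may consist of spatial regions (Kulldorff, 1997), arbitrary subsets (Neill, 2012), or partitionings of the data into $t$ subsets with separate relative risks (Pehlivanian and Neill, 2023). In the last case, given counts $x_i$ and baselines $y_i$, the Gaussian risk partitioning statistic is
$$F_t^*=\max_{\{S_1,\dots,S_t\}}\ \sum_{j=1}^t\frac{C_j^2}{2B_j}-\frac{C_{all}^2}{2B_{all}},\qquad C_j=\sum_{i\in S_j}x_i,\quad B_j=\sum_{i\in S_j}y_i,\tag{1}$$
where $C_{all}$ and $B_{all}$ are the totals. The Consecutive Partitions Property allows $F_t^*$ to be computed in $O(n^2t)$ time, so large values of $t$ are affordable.

Pehlivanian and Neill choose $t$ with the aim of recovering the true number of partitions. Their rule rests on the observation that, under the null hypothesis, the increments $\Delta_t=F_t^*-F_{t-1}^*$ follow a power law in $t$. Separately, they compare the detection power of $t=2$ and $t=3$ by simulation.

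In this work, we show that the power law determines the worst-case detection power. The reason is that signal and noise compete for partitions. Giving one partition to a true cluster leaves one fewer for fitting the noise, which lowers the score by about $\Delta_t$. A cluster can thus be overwhelmingly significant by itself and still leave $F_t^*$ almost unchanged. Several clusters with very different risks can be missed simultaneously, and this produces a further logarithmic factor.

We state the results in §3, analyze the null scores in §4, and prove the detection boundaries in §5 and §6.

## 2 Partition scan statistics as tests

In terms of the sufficient statistics used in (1), the Gaussian model has independent $x_i\sim N(q_iy_i,y_i)$ for $i\in\mathcal V=\{1,\dots,n\}$, where $q_i$ is the relative risk. Put
$$z_i=x_i/y_i-1=\theta_i+\xi_i,\qquad \theta_i=q_i-1,\qquad \xi_i\sim N(0,1/y_i).$$
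Our only assumption on the baselines is that $\max y_i/\min y_i\le Y$ for a fixed $Y$. Multiplying $y$ by a constant and dividing $z,\theta$ by its square root changes nothing below, so we take $1\le y_i\le Y$.

For $u\in\mathbb R^n$ and $S\subseteq\mathcal V$, write
$$y_S=\sum_{i\in S}y_i,\qquad \bar u_S=\frac1{y_S}\sum_{i\in S}y_iu_i,\qquad \|u\|_S^2=\sum_{i\in S}y_iu_i^2,\qquad \|u\|_1=\sum_iy_i|u_i|,$$
and $\|u\|=\|u\|_{\mathcal V}$.

We treat two statistics together. *Risk partitioning* (RP) is given by (1). *Multiple cluster detection* (MCD) maximizes $\sum_{j\ge2}(C_j-B_j)_+^2/(2B_j)$, with empty subsets allowed and scored zero. Both are denoted $F_t^*$, and the cases differ as follows.

| | RP | MCD |
|---|---|---|
| Null hypothesis | $\theta$ constant | $\theta=0$ |
| Range $J$ of each $\theta_i$ | $\mathbb R$ | $[0,\infty)$ |
| Energy $\mathcal E(\theta)$ | $\sum y_i(\theta_i-\bar\theta_{\mathcal V})^2$ | $\sum y_i\theta_i^2$ |
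| Number of signs $d$ | $2$ | $1$ |
| Variance constant $v$ | $2$ | $5/4$ |

The energy is twice the Kullback–Leibler divergence to the null hypothesis. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The scan test rejects when $F_t^*$ exceeds its exact null $(1-\alpha)$-quantile, the threshold that randomization testing estimates.

**Definition 1.** *The* detection boundary *$R=R(n,t)$ is the supremum of $\mathcal E(\theta)$ over all $\theta\in J^n$ against which the scan test has power less than $1-\beta$. The boundary $R_k$ is the same supremum over signals with at most $k+1$ true partitions: those having at most $k+1$ distinct values (RP), or at most $k$ distinct nonzero values (MCD).*

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
$$h(r)=\frac1n\sum_iy_i^{3/2}\varphi(r\sqrt{y_i}),\qquad \kappa=\frac16\Big(\int_Jh^{1/3}\Big)^3,$$
$$\lambda=\frac{\kappa n}{t^3},\qquad a=\frac{3d}4\,\lambda\log t,\qquad b=\big(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\big)\sqrt{vn}.$$
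The constant $\kappa$ lies between positive bounds depending only on $Y$. For equal baselines it is $\sqrt3\pi$ for RP and $\sqrt3\pi/8$ for MCD.

Limits are taken along arbitrary sequences of problems $(n,t,y)$ with $2\le t\le n$ and $n\to\infty$. We write "w.h.p." for "with probability tending to one". It suffices to prove each claim along some subsequence of any given sequence. We may therefore assume that the empirical distribution of the baselines converges. Then $h$ converges locally uniformly to a positive continuous function $h_\infty$. Since $h\le Y^{3/2}\varphi$, the constant $\kappa$ converges to the corresponding constant for $h_\infty$.

## 3 The detection boundary

Our main results are the following.

**Theorem 1.** *For both RP and MCD, if $t\to\infty$ at any rate, then*
$$R=(1+o(1))\,R^*,\qquad R^*=\inf_{s>0}\,(a+bs)\coth s.$$

**Theorem 2.** *For both RP and MCD, if $k\ge1$ is fixed and $t\to\infty$, then*
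$$R_k=(1+o(1))(k\lambda+b).$$

**Theorem 3.** *For both RP and MCD, if $t\ge2$ is fixed, then $R\asymp R_1\asymp n$.*

Since $\coth s\ge1$ and $s\coth s\ge1$, we have
$$a+b\le R^*\le(a+b)\coth1.\tag{2}$$
Taking $s$ small shows that $R^*\sim b$ when $a=o(b)$. Taking $s$ large shows that $R^*\sim a$ when $b=o(a)$.

For comparison, the smallest boundary attainable by any level-$\alpha$ test has order $\sqrt n$ in both cases. For RP it is asymptotic to $b$ and is attained by the chi-squared test (Ingster and Suslina, 2003). For MCD, see the orthant problem in Wei et al. (2019).

**Corollary 1.** *Uniformly over $2\le t\le n$, as $n\to\infty$,*
$$R\asymp\sqrt n+\frac{n\log t}{t^3},\qquad R_1\asymp\sqrt n+\frac n{t^3}.$$
*Each scan is minimax rate-optimal if and only if $t\gtrsim n^{1/6}(\log n)^{1/3}$. The RP scan attains the minimax constant if and only if $t\gg n^{1/6}(\log n)^{1/3}$.*

*Proof.* Every sequence has a subsequence on which $t$ is constant or tends to infinity. Apply Theorems 1–3 and (2). The two conditions on $t$ are equivalent to $a=O(b)$ and $a=o(b)$, respectively. □

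The constants also compare the two statistics. By symmetry of $h$, passing from RP to MCD divides $\lambda$ by $8$, $a$ by $16$, and $b$ by $\sqrt{8/5}$, whatever the baselines. This agrees in direction with the greater power of MCD in the Poisson simulations of Pehlivanian and Neill (2023).

The closest earlier guarantees for subset scans concern a single subset. McFowland et al. (2018) give conditions for consistent detection. Ravishankar et al. (2023) obtain a critical value with leading term about $0.202n$ for $n$ covariate profiles, and guarantee detection when the true subset's score exceeds it. These are sufficient conditions, and Theorem 3 shows that their linear order is unavoidable for the unconstrained Gaussian scan.

With equal baselines, (1) is the univariate $k$-means criterion. Hartigan (1978) derives its limiting distribution for a fixed number of groups, and Chakravarti et al. (2019) study the power of a two-means test against fixed alternatives. Wei et al. (2019) determine, up to constants, the detection boundaries of likelihood ratio tests over convex cones. This covers the saturated scan, in which every element has its own risk, but not the nonconvex families that arise for intermediate $t$. We know of no earlier detection boundary as a function of $t$, even up to constants.

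## 4 Scores under the null hypothesis

Call a finite nonempty set $A\subset J$ of levels *admissible*, with the additional requirement $0\in A$ for MCD. Let $r^J$ be the point of $J$ nearest to $r$, and put
$$e_A(r)=\operatorname{dist}(r^J,A)^2,\qquad \psi_A(r)=\max_{c\in A}(2cr-c^2)=(r^J)^2-e_A(r).$$
Optimizing over admissible $A$ with $|A|\le t$, define
$$G_t(u)=\max_A\sum_iy_i\psi_A(u_i),\qquad W_t(u)=\min_A\sum_iy_ie_A(u_i),\qquad D_t=\min_A\int he_A.$$
Thus $G_t=Q-W_t$, where $Q(u)=\sum_iy_i(u_i^J)^2$. The best level for a subset $S$ is $c=(\bar u_S)^J$, and it contributes $y_Sc^2$. In both cases, therefore,
$$2F_t^*(z)=G_t(z)-G_1(z).\tag{3}$$
Here $G_1(z)=y_{\mathcal V}\bar z_{\mathcal V}^2$ for RP and $G_1=0$ for MCD, so $G_1(\xi)=O_P(1)$. From now on $\Delta_t$ denotes the null increment: $2\Delta_t=G_t(\xi)-G_{t-1}(\xi)$.

The first lemma is known from the theory of Monge paths (Aggarwal et al., 1994). We include a proof covering both cases.

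**Lemma 1.** *For every $u$, the sequence $G_t(u)$ is concave in $t$.*

*Proof.* List optimal sets $A,A'$ for $t-1$ and $t+1$ with exactly that many entries, repeating points if necessary. Merge and sort the lists, and let $A_1,A_2$ consist of the odd and even positions. Both are admissible, since for MCD the first two entries are zero. For each $r$, the two largest values of the concave function $c\mapsto2cr-c^2$ along the list can be taken at adjacent positions. Hence $\psi_{A_1}+\psi_{A_2}\ge\psi_A+\psi_{A'}$. □

We use Zador's theorem in the following form (Graf and Luschgy, 2000, Theorem 6.2). If $g\ge0$ and $\int(1+|r|^3)g(r)\,dr<\infty$, then
$$t^2\inf_{|A|\le t}\int\operatorname{dist}(r,A)^2g(r)\,dr\ \longrightarrow\ \frac1{12}\Big(\int g^{1/3}\Big)^3.$$
Sample versions go back to Wong (1984). We need one that allows unequal baselines.

**Lemma 2.** *If $t\to\infty$, then $\mathbb EW_t(\xi)\le nD_t\le(1+o(1))\kappa n/(2t^2)$. If also $t=o(n)$, then $W_t(\xi)=(1+o_P(1))\kappa n/(2t^2)$.*

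*Proof.* For deterministic $A$ we have $\mathbb E\sum y_ie_A(\xi_i)=n\int he_A$, which gives the first inequality. For each $\epsilon>0$, eventually $h\le h_\infty+\epsilon\varphi(\cdot/2)$. Apply Zador's theorem with $t-1$ points to this majorant restricted to $J$, project the points onto $J$, and add $0$. Letting $\epsilon\to0$ gives the second inequality.

Now let $t=o(n)$. Fix disjoint bounded intervals $I_1,\dots,I_p\subset J$, constants $0<h_l<\inf_{I_l}h_\infty$, and $\epsilon>0$. Cut $I_l$ into $\lceil t|I_l|/\epsilon\rceil$ equal bins. Call a bin $I'\subset I_l$ *full* if $\sum_{\xi_i\in I'}y_i\ge h_ln|I'|$. This sum has mean $n\int_{I'}h$ and variance at most $Y$ times its mean, and $n|I'|\to\infty$. By Chebyshev's inequality each bin is full with probability $1-o(1)$, uniformly. The union $U_l$ of the full bins thus has length $|I_l|-o_P(1)$.

Suppose $A$ has $k_l$ points in $I_l$. The points of $I_l$ within distance $\delta$ of $A$ have total length at most $2(k_l+1)\delta$. Consequently,
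$$\begin{aligned}\sum_{\xi_i\in I_l}y_ie_A(\xi_i)&\ge nh_l\int_{U_l}\big(\operatorname{dist}(r,A)-\epsilon/t\big)_+^2\,dr\\&\ge nh_l\int_0^\infty2\delta\,\big(|U_l|-4\epsilon-2(k_l+1)\delta\big)_+\,d\delta=\frac{nh_l(|U_l|-4\epsilon)_+^3}{12(k_l+1)^2}.\end{aligned}$$
Since $\sum(k_l+1)\le t+p$, Hölder's inequality gives
$$W_t(\xi)\ge\frac n{12(t+p)^2}\Big(\sum_lh_l^{1/3}(|U_l|-4\epsilon)_+\Big)^3.$$
Taking $\epsilon$ small and approximating $\int_Jh_\infty^{1/3}$ by lower sums, we obtain $W_t(\xi)\ge(1-o_P(1))\kappa n/(2t^2)$. Together with the bound on the mean of this nonnegative variable, this proves the claim. □

**Proposition 1 (the power law).** *If $t\to\infty$ and $t=o(n)$, then $\Delta_t=(1+o_P(1))\,\kappa n/(2t^3)$.*

*Proof.* Fix a small $\epsilon>0$ and let $j=\lfloor\epsilon t\rfloor$. By Lemma 1,
$$\frac{W_t(\xi)-W_{t+j}(\xi)}j\le2\Delta_t\le\frac{W_{t-j}(\xi)-W_t(\xi)}j.$$
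By Lemma 2, both bounds are $(1+O(\epsilon)+o_P(1))\lambda$. □

It follows that, whenever $t\to\infty$ and $m=o(t)$,
$$G_t(\xi)-G_{t-m}(\xi)\le(1+o_P(1))\lambda m+o_P(\sqrt n).\tag{4}$$
For $t\le\sqrt n$, bound the left side by $2m\Delta_{t-m+1}$. For $t>\sqrt n$, bound it by $W_{t-m}(\xi)=O_P(1)$.

We next find the null fluctuations. Put $\omega(A)=\sup_r\sqrt{e_A(r)}/(1+r^2)$.

**Lemma 3.** *Let $A^*$ attain $D_t$. If $t\to\infty$, then $\omega(A^*)\to0$, and both $G_t(\xi)$ and $\sum y_i\psi_{A^*}(\xi_i)$ equal $Q(\xi)-nD_t+o_P(\sqrt n)$. If $t$ is fixed, then $G_t(\xi)\le Q(\xi)-nD_t+O_P(\sqrt n)$.*

*Proof.* Let $Z(r)=\sum_iy_i(\mathbb 1\{\xi_i\le r\}-\Pr(\xi_i\le r))$. Its variance gives $\mathbb E|Z(r)|\le Y\sqrt n\,e^{-r^2/4}$. Since $|e_A'|\le2\sqrt{e_A}$ almost everywhere, integration by parts shows that, simultaneously for all $A$,
$$\Big|\sum_iy_ie_A(\xi_i)-n\int he_A\Big|\le2\omega(A)\int|Z(r)|(1+r^2)\,dr=\omega(A)\,O_P(\sqrt n).\tag{5}$$

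Let $\hat A$ attain $W_t(\xi)$, and suppose $t\to\infty$. If $e_A(r)\ge\epsilon^2$ at a given $r\in J$, then $e_A\ge\epsilon^2/4$ on $[r,r+\epsilon/2]$. This interval has positive $h_\infty$-mass and w.h.p. contains a positive fraction of the sample. As $D_t=o(1)$ and $W_t(\xi)=o_P(n)$, both $e_{A^*}(r)$ and $e_{\hat A}(r)$ tend to zero, the latter in probability. The functions $\sqrt{e_A}$ are 1-Lipschitz, so $\omega(A^*)=o(1)$ and $\omega(\hat A)=o_P(1)$. Now (5) yields
$$nD_t-o_P(\sqrt n)\le W_t(\xi)\le\sum_iy_ie_{A^*}(\xi_i)\le nD_t+o_P(\sqrt n).$$

For fixed $t$, a positive fraction of the sample lies in $[0,1]$ w.h.p., and $W_t(\xi)=O_P(n)$. Thus $\operatorname{dist}(0,\hat A)$ and $\omega(\hat A)$ are $O_P(1)$, and (5) applies again. □

The variable $Q(\xi)$ is a sum of $n$ i.i.d. terms with variance $v$. So when $t\to\infty$, the null statistic $2F_t^*(\xi)$ is asymptotically normal with standard deviation $\sqrt{vn}$. Define the *gain*
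$$\Gamma(\theta)=2F_t^*(\theta+\xi)-2F_t^*(\xi).$$
The definition of $b$ then gives the following criterion.

**Corollary 2.** *Let $t\to\infty$ and let $\rho$ be constant. If $\rho>1$ and $\Gamma(\theta)\ge\rho b$ w.h.p., then the power is eventually greater than $1-\beta$. If $\rho<1$ and $\Gamma(\theta)\le\rho b$ w.h.p., then it is eventually less than $1-\beta$.*

## 5 Proof of the sharp boundaries

### 5.1 Sharing partitions between signal and noise

We first bound the score from below by reserving $m$ partitions for the signal.

**Proposition 2.** *Let $t\to\infty$, $\theta\in J^n$ and $\|\theta\|^2=o(n)$. Fix $\tau\ge1$ and $\epsilon\in(0,1)$. Let $S_1,\dots,S_m$, with $0\le m=o(t)$, be deterministic disjoint nonempty subsets of $\{i:|\theta_i|>\tau\}$, with union $T$. Then w.h.p.*
$$\begin{aligned}G_t(\theta+\xi)-G_t(\xi)\ge{}&\sum_jy_{S_j}\bar\theta_{S_j}^2+(1-\epsilon)\sum_{i\notin T}y_i\min(\theta_i^2,\tau|\theta_i|)\\&-|T|-(1+\epsilon)\lambda m-\epsilon\sqrt n.\end{aligned}$$

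*Proof.* Let $A$ attain $D_{t-m}$, and consider the convex functions
$$H_i(r)=\mathbb E\psi_A(r+\xi_i)-\mathbb E\psi_A(\xi_i).$$
Put $\bar e_i(r)=\mathbb Ee_A(r+\xi_i)$. We have $e_A(r)\le\omega(A)^2(1+r^2)^2$ and $\omega(A)\to0$. Differentiating the Gaussian density shows that $\bar e_i'$ and $\bar e_i''$ tend to zero uniformly in $i$ and $|r|\le\tau$.

For RP, $H_i(r)=r^2-\bar e_i(r)+\bar e_i(0)$, so eventually $H_i(r)\ge H_i'(0)r+(1-\epsilon)r^2$ on $[-\tau,\tau]$. The set $-A$ also attains $D_{t-m}$, and using it reverses the sign of every $H_i'(0)$. We may therefore assume $\sum_{i\notin T}y_i\theta_iH_i'(0)\ge0$.

For MCD,
$$H_i(r)=r^2+\big[\mathbb E(\xi_i)_-^2-\mathbb E(r+\xi_i)_-^2\big]-\bar e_i(r)+\bar e_i(0).$$
The bracket has derivative $2\mathbb E(r+\xi_i)_-$, which is bounded away from zero on $[0,\tau]$. So eventually $H_i(r)\ge r^2$ there.

Convexity extends these bounds linearly beyond $\tau$. In both cases,
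$$\sum_{i\notin T}y_iH_i(\theta_i)\ge(1-\epsilon)\sum_{i\notin T}y_i\min(\theta_i^2,\tau|\theta_i|).\tag{6}$$

Set $c_i=\bar\theta_{S_j}$ for $i\in S_j$, and $c_i=0$ off $T$. Adding the $m$ levels $\bar\theta_{S_j}$ to $A$ shows that
$$G_t(z)\ge X:=\sum_{i\notin T}y_i\psi_A(z_i)+\sum_{i\in T}y_i(2c_iz_i-c_i^2).$$
Let $X_0=\sum_iy_i\psi_A(\xi_i)$. Since $y_i\mathbb E\psi_A(\xi_i)\le1$,
$$\mathbb E(X-X_0)\ge\sum_{i\notin T}y_iH_i(\theta_i)+\sum_jy_{S_j}\bar\theta_{S_j}^2-|T|.\tag{7}$$

For the variance, eventually $\operatorname{dist}(0,A)\le1$, and so $|\psi_A'(r)|\le4|r|+2$. If $|\theta_i|\le1$, the $i$th summand of $X-X_0$ is $O(|\theta_i|(1+|\xi_i|))$. Otherwise its derivative in $\xi_i$ is $O(|\theta_i|+|c_i|+|\xi_i|)$, and the Gaussian Poincaré inequality bounds its variance by $O(\theta_i^2+c_i^2)$. The summands are independent and $\|c\|\le\|\theta\|$, so
$$\operatorname{Var}(X-X_0)=O(\|\theta\|^2)=o(n).$$
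Finally, $X_0=G_{t-m}(\xi)+o_P(\sqrt n)$ by Lemma 3. Combine this with (4), (6) and (7). □

For the opposite direction, let $M_m(\theta)$ be the maximum of $\sum_jy_{S_j}\bar\theta_{S_j}^2$ over at most $m$ disjoint subsets. Thus $M_0=0$ and $M_m\le\min(mM_1,\|\theta\|^2)$. Also put
$$N_w=\sum_iy_i\xi_i^2\,\mathbb 1\{\xi_i^2>w\},\qquad\text{so that}\quad\mathbb EN_w=O(ne^{-w/4}).$$

**Proposition 3.** *For each $\epsilon\in(0,1]$ there are constants $w_\epsilon,C_\epsilon$ such that, whenever $w\ge w_\epsilon$, $\|\theta\|^2\le n$ and $\|\xi\|^2\le2n$,*
$$G_t(\theta+\xi)-G_t(\xi)\le2w\|\theta\|_1+\max_{m\ge0}\big\{(1+\epsilon)M_m(\theta)-2m\Delta_t+C_\epsilon N_w\mathbb 1\{m\ge1\}\big\}.$$

*Proof.* Take an optimal partitioning with its optimal levels, so that $G_t(z)=\sum_jy_{S_j}c_j^2\le\|z\|^2\le6n$. Some level $c_*$ satisfies $c_*^2\le6$. For MCD we take the background level $c_*=0$.

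Call a partition *high* if $|c_j|>w$, where $w>\sqrt6$. Suppose there are $m$ high partitions, with union $U$ and total contribution $L$ to $G_t(z)$.

Use the other levels, at most $t-m$ in number, to score $\xi$. Keep the assignments outside $U$, and assign all of $U$ to $c_*$. Replacing $z$ by $\xi$ outside $U$ costs at most $2w\|\theta\|_1$. Inside $U$ we have $2c_*\xi_i-c_*^2\ge-\xi_i^2-12$. Therefore
$$G_t(z)\le G_{t-m}(\xi)+2w\|\theta\|_1+L+\|\xi\|_U^2+12y_U.\tag{8}$$

The last three terms vanish if $m=0$. In general $y_U\le L/w^2$, and hence $\|\xi\|_U^2\le wy_U+N_w\le L/w+N_w$. Each high level is the mean of $z$ on its partition, so the triangle inequality gives
$$\sqrt L\le\sqrt{M_m(\theta)}+\|\xi\|_U\le\sqrt{M_m(\theta)}+\sqrt{L/w}+\sqrt{N_w}.$$
For large $w$, the last three terms of (8) thus total at most $(1+\epsilon)M_m(\theta)+C_\epsilon N_w$. By Lemma 1, $G_{t-m}(\xi)\le G_t(\xi)-2m\Delta_t$. □

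### 5.2 Signals above the boundary are detected

The power against $r\theta$ is nondecreasing in $r\ge0$. For MCD this holds because the statistic is nondecreasing in each coordinate. For RP the statistic is a maximum of positive semidefinite quadratic forms, so the acceptance region is convex and symmetric. By Anderson (1955), its Gaussian probability cannot increase as the mean moves outward along a ray.

To prove $R\le E$ or $R_k\le E$, it thus suffices to consider an arbitrary sequence of signals in the relevant class with energy exactly $E$. For RP we may subtract a constant so that $\bar\theta_{\mathcal V}=0$. In both cases we then have $\|\theta\|^2=E$ and, by (3), $\Gamma(\theta)=G_t(\theta+\xi)-G_t(\xi)$. All values of $E$ used below are $o(n)$, and in Proposition 2 we have $|T|\le E/\tau^2$.

*Proof of the upper bound in Theorem 2.* Fix $\rho>1$ and let $E=\rho(k\lambda+b)$. At most $k$ level sets of $\theta$ have $|\theta_i|>\tau$. For MCD this is immediate. For RP, the most populous level set has $\theta_i^2\le(k+1)E/n=o(1)$.

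Apply Proposition 2 to the level sets with $|\theta_i|>\tau$. Then w.h.p.
$$\Gamma(\theta)\ge(1-\epsilon-\tau^{-2})E-(1+\epsilon)k\lambda-\epsilon\sqrt n.$$
For small $\epsilon$ and large $\tau$ this exceeds $(1+\rho)b/2$, and Corollary 2 applies. □

*Proof of the upper bound in Theorem 1.* Fix $s>0$ and $\rho>1$, and let $E=\rho(a+bs)\coth s$. Take $\epsilon$ small and $\tau$ large, depending on $s$ and $\rho$. Set
$$\tau'=\max\Big(\tau,\ \frac{\sqrt E}{t^{3/2}\log t}\Big),\qquad E_{mid}=\sum_{\tau<|\theta_i|\le\tau'}y_i\theta_i^2.$$
After passing to a subsequence, there are two cases.

*Case 1: $E_{mid}\ge\epsilon E$.* Then $\tau'>\tau$. Since eventually $E\ge\lambda$,
$$\sum_iy_i\min(\theta_i^2,\tau|\theta_i|)\ge E_{mid}/\tau'\ge\epsilon\sqrt E\,t^{3/2}\log t\ge\epsilon\sqrt{\kappa n}\,\log t.$$
Proposition 2 with $m=0$ gives $\Gamma(\theta)\ge2b$ w.h.p.

*Case 2: $E_{mid}<\epsilon E$.* Let $T=\{i:|\theta_i|>\tau'\}$. As $|\theta_i|\le\sqrt E$, the numbers $\log|\theta_i|$ for $i\in T$ lie in an interval of length at most $\frac32\log t+\log\log t$.

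We use the standard device of a randomly shifted geometric grid. Cut the logarithmic axis into intervals of length $2s$ with a uniform random offset, and group the elements of $T$ by interval and sign. The number of groups satisfies
$$m\le d\Big(2+\frac{\frac32\log t+\log\log t}{2s}\Big),\qquad\text{so}\quad\lambda m\le(1+o(1))\frac as.$$

For each $i\in T$, the distance $V$ from $\log|\theta_i|$ to the left endpoint $\ell$ of its interval is uniform on $[0,2s]$. Give its group the level $c=\pm\gamma e^\ell$, with the sign of the group, where $\gamma=\mathbb Ee^{-V}/\mathbb Ee^{-2V}$. Then
$$\mathbb E(2c\theta_i-c^2)=\theta_i^2\,\frac{(\mathbb Ee^{-V})^2}{\mathbb Ee^{-2V}}=\theta_i^2\,\frac{\tanh s}s.$$
Group means do at least as well as these levels. Some offset therefore gives $\sum_jy_{S_j}\bar\theta_{S_j}^2\ge\|\theta\|_T^2\,(\tanh s)/s$. Proposition 2, applied to these groups, yields w.h.p.
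$$\Gamma(\theta)\ge(1-\epsilon)^2\,\frac{\tanh s}s\,E-\frac E{\tau^2}-(1+2\epsilon)\frac as-\epsilon\sqrt n.$$
Since $E(\tanh s)/s=\rho(a/s+b)$, the right side exceeds $(1+\rho)b/2$.

Corollary 2 now gives $R\le(1+o(1))(a+bs)\coth s$ for each fixed $s$. Pass to a subsequence on which $a/b$ converges in $[0,\infty]$. Along it, a fixed $s$ comes within any prescribed factor greater than one of $R^*$. At the limits $0$ and $\infty$, this follows from (2) by taking $s$ small and large, respectively. □

### 5.3 Signals below the boundary can be missed

Take $w=\log^2t$ in Proposition 3, so that $N_w=o_P(\lambda)$. Every signal constructed here will satisfy
$$\|\theta\|^2=o(n),\qquad\|\theta\|_1\log^2t=o(\sqrt n).\tag{9}$$
Its energy is then at least $\|\theta\|^2-\|\theta\|_1^2/n=\|\theta\|^2-o(1)$. Also, (3) gives $\Gamma(\theta)\le G_t(\theta+\xi)-G_t(\xi)+O_P(1)$. Fix $\epsilon\in(0,1/4)$ and put $\rho=1-4\epsilon$, so that $(1+\epsilon)\rho<1-3\epsilon$.

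First suppose $t>\sqrt n$. Then $a$ and $\lambda$ are $o(b)$. A signal with one positive coordinate and $\|\theta\|^2=\rho b$ satisfies (9). Since $\Delta_t\ge0$, Proposition 3 gives $\Gamma(\theta)\le(1-2\epsilon)b$ w.h.p. This proves both lower bounds in this range.

We may now assume $t\le\sqrt n$. Propositions 1 and 3 show that, under (9), w.h.p.
$$\Gamma(\theta)\le\max_{m\ge0}\big\{(1+\epsilon)M_m(\theta)-(1-\epsilon)\lambda m\big\}+\epsilon b.\tag{10}$$
By Corollary 2, the power is eventually below $1-\beta$ if this maximum is at most $(1-3\epsilon)b$.

*Proof of the lower bound in Theorem 2.* Let $E=\rho(k\lambda+b)$. Choose disjoint sets $T_1,\dots,T_k$ with $|T_j|=\lceil\log t\rceil^j$. Put $\theta_i=\sqrt{E/(ky_{T_j})}$ on $T_j$ and zero elsewhere. Then $\|\theta\|^2=E$. Condition (9) holds because $E=O(nt^{-3}+\sqrt n)$ and $\|\theta\|_1=O(\sqrt E\log^{k/2}t)$.

For any nonempty $S$,
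$$\sqrt{y_S}\,\bar\theta_S\le\sqrt{E/k}\ \sum_{j=1}^k\min\Big(\sqrt{y_S/y_{T_j}},\ \sqrt{y_{T_j}/y_S}\Big).$$
Each summand is at most one. Since $y_{T_{j+1}}/y_{T_j}\to\infty$, all but one are $o(1)$, uniformly in $S$. Thus $M_m(\theta)\le(1+o(1))\min(m,k)E/k$, and the maximum in (10) is at most $(1-3\epsilon)b$. Let $\epsilon\to0$. □

The least favorable signal for Theorem 1 has an inverse square root profile. This is the familiar example separating the Euclidean norm from normalized subset sums; see, e.g., Bollobás and Nikiforov (2004).

*Proof of the lower bound in Theorem 1.* If $a=o(b)$, then $R^*\sim b$, and the claim follows from $R\ge R_1$. Otherwise we may assume $b=O(a)$, so that $R^*\asymp\lambda\log t$ and $t^3=O(\sqrt n\log t)$.

Choose $d$ disjoint lists of $K=\lfloor t^3/\log^7t\rfloor=o(n)$ elements each. Within a list, let $p_j$ be one plus the sum of the first $j$ baselines. Give the $j$th element the value $\gamma/\sqrt{p_j}$ in the first list and, for RP, $-\gamma/\sqrt{p_j}$ in the second. All other coordinates are zero. Here
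$$\Lambda=\sum_{\text{lists}}\log p_K=(3d+o(1))\log t,\qquad\gamma^2=\rho R^*/\Lambda=O(\lambda).$$
Comparison with integrals gives
$$\|\theta\|^2=\gamma^2(\Lambda-O(1))=(\rho-o(1))R^*,\qquad\|\theta\|_1=O(\sqrt{\lambda K})=O(\sqrt n\,\log^{-7/2}t).$$
Hence (9) holds.

We now bound $M_m(\theta)$. Removing the nonpositive coordinates from a subset with positive mean can only increase its score, and likewise with signs reversed. So each subset may be taken within one list. Within a list, optimal subsets may be taken consecutive, by assigning each element to its nearest level, with zero included as a level. This is the Consecutive Partitions Property for MCD (Pehlivanian and Neill, 2023, Theorem 4).

The subset occupying positions $j+1,\dots,j'$ contributes at most
$$\frac{\gamma^2}{p_{j'}-p_j}\Big(\int_{p_j}^{p_{j'}}\frac{dp}{\sqrt p}\Big)^2=4\gamma^2\tanh\Big(\frac14\log\frac{p_{j'}}{p_j}\Big).$$
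Over disjoint subsets, these logarithms sum to at most $\Lambda$. For $m\ge1$, put $s=\Lambda/(4m)$. Concavity of $\tanh$ and the definition of $R^*$ give
$$M_m(\theta)\le4\gamma^2m\tanh s=\rho R^*\,\frac{\tanh s}s\le\rho\Big(\frac as+b\Big).$$
Finally, $a/s=4am/\Lambda=(1+o(1))\lambda m$, uniformly in $m$. The maximum in (10) is therefore at most $(1-3\epsilon)b$. Let $\epsilon\to0$. □

## 6 A fixed number of partitions

*Proof of Theorem 3.* Since $R_1\le R$, it suffices to show $R_1\gtrsim n$ and $R\lesssim n$.

*Lower bound.* Let $\delta=(1-\alpha-\beta)/4$. There is a fixed $t_0\ge t$ such that $\Pr(\Delta_{t_0}\ge\kappa n/(4t_0^3))\ge1-\delta$ for all large $n$. Otherwise a sequence with $t_0\to\infty$ and $n\ge t_0^2$ would contradict Proposition 1. By Lemma 1, there is then a constant $\eta_0\in(0,1)$ with
$$\Pr(2\Delta_t\ge\eta_0n)\ge1-\delta.$$
Take $\epsilon=1$ in Proposition 3, and fix $w\ge w_1$ with $\Pr(C_1N_w>\eta_0n/2)\le\delta$.

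Let $\theta$ have one positive coordinate and $\|\theta\|^2=\eta n$, where $\eta\le\eta_0/4$. Its energy is $(\eta-o(1))n$. Outside an event of probability $2\delta+o(1)$, we have $\|\xi\|^2\le2n$ and $2F_t^*(\xi)\ge\eta_0n$, and the maximum in Proposition 3 is zero. There we also have
$$\Gamma(\theta)\le2w\|\theta\|_1+G_1(\xi)\le3w\sqrt{Y\eta n}.$$

By homogeneity, $2F_t^*(\xi)=\|\xi\|^2\,\Xi$, where $\Xi$ depends only on the direction of $\xi$. Thus $\Xi$ is independent of $\|\xi\|^2\sim\chi_n^2$, whose density is $O(n^{-1/2})$. The probability that $\Xi\ge\eta_0/2$ and $2F_t^*(\xi)$ falls in a given interval of length $3w\sqrt{Y\eta n}$ is therefore $O(w\sqrt\eta/\eta_0)$. This is at most $\delta$ for small $\eta$. The power is then at most $\alpha+3\delta+o(1)<1-\beta$.

*Upper bound.* Let $A$ attain $D_t$. Along a subsequence, its points converge in $[-\infty,\infty]$. By Fatou's lemma, the finite limits form an optimal admissible set for $h_\infty$. This set has $t$ distinct points, because $h_\infty>0$ and so adding a point strictly reduces the loss. Hence the points of $A$ remain bounded and separated.

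It follows that the convex function $\psi_A$ has a bounded Lipschitz constant, and that its slope has a jump, bounded away from zero, at a bounded location. The functions $H_i$, defined as in Proposition 2, therefore satisfy $H_i''\ge2\eta_1$ on $[-1,1]$ for a constant $\eta_1>0$. We may assume $\sum y_i\theta_iH_i'(0)\ge0$. For MCD this holds because $\psi_A$ is nondecreasing, and for RP we replace $A$ by $-A$ if needed.

Center $\theta$ in the RP case, and suppose $\|\theta\|\ge1$. The variable $X=\sum y_i\psi_A(z_i)\le G_t(z)$ has variance $O(n)$, uniformly in $\theta$. Since $|\theta_i|\le\|\theta\|$,
$$\mathbb EX-\big(\mathbb EQ(\xi)-nD_t\big)\ge\eta_1\sum_iy_i\min(\theta_i^2,|\theta_i|)\ge\eta_1\|\theta\|.$$
By Lemma 3, the rejection threshold for $2F_t^*$ is at most $\mathbb EQ(\xi)-nD_t+O(\sqrt n)$. Moreover, $G_1(z)=G_1(\xi)=O_P(1)$. Chebyshev's inequality now gives power at least $1-\beta$ whenever $\|\theta\|^2\ge Cn$, for a sufficiently large constant $C$. □

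## 7 Conclusions

We have determined the worst-case detection boundary of both Gaussian partition scans, in order of magnitude for every $t$ and with its sharp constant whenever $t\to\infty$. The number of partitions suited to detection can be far larger than the number present in the data. Using the true number, when it is bounded, loses a factor of order $\sqrt n$ in signal energy. Using $t\asymp n^{1/6}(\log n)^{1/3}$ removes this loss, and larger values of $t$ retain the optimal rate. One run of the dynamic program returns the optimal partitionings of all smaller sizes, so a large $t$ can be used for the test and a small one for describing the clusters.

The results are asymptotic, and the logarithmic corrections in Theorem 1 may decay slowly. They also assume Gaussian scores, baselines with bounded ratios, and no spatial constraints. Poisson scores with small baselines require a separate analysis, because the signals of §5.3 lie outside the range in which the Poisson log-likelihood is nearly quadratic.
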